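# Local Cuts of Sublinear Order Leave a Constant Gap for Steiner Trees with Four Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local cuts strengthen the directed cut relaxation of the Steiner problem by inequalities lifted from shrunken networks. We construct networks with $n$ vertices and four terminals on which the integrality gap is at least $17/16-o(1)$, even with the flow-balance constraints and all local cuts from undirected shrunken networks with $o(n)$ vertices. Three terminals do not suffice for this, and $o(n)$ cannot be replaced by $n$. For directed shrunken networks, we prove the same bound when they have $o(n^{1/3})$ vertices.

**Keywords**

Steiner problem; Local Cuts; Integrality Gap; Shrinking

## 1 Introduction

A cutting plane algorithm is usually limited by the classes of inequalities that it knows. The local cuts of Applegate, Bixby, Chvátal, and Cook [3] need no such classes: the network is shrunk to a few vertices, and any inequality that is valid for the small instance may be lifted back. Althaus, Polzin, and Vahdati Daneshmand [2] developed this method for the Steiner tree problem, using the shrinking operation of Chopra and Rao [8]. Their program allows larger shrunken networks whenever it finds no violated inequality. We call the number of vertices of the shrunken network the *order* of the cut, and ask how large the order has to become.

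Without local cuts, much is known. The integrality gap of the directed cut relaxation is at least $6/5$ [15] and smaller than 2 [6, 14]. With flow-balance constraints it is at least $36/31$ [5, 15], and the relaxation is then exact for up to three terminals [15, Theorem 1.5]. We know of no published lower bound that holds in the presence of local cuts. Subdividing the edges of a small example does not give one, because shrinking undoes the subdivision.

One might expect that for few terminals, cuts of small order at least approximate the optimum. After all, a Steiner minimal tree for four terminals has at most two branching points. We show that already in this case the order must be linear in the number $n$ of vertices, however the shrinks are chosen.

- In Section 3, we construct networks with four terminals and optimum 17, and state the main result: with all undirected local cuts of order $o(n)$, the relaxation has value at most $16+o(1)$. For a second choice of edge weights, the optimum is 25 and the relaxation has value $24+o(1)$ both with and without these cuts.

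  The closest earlier work is that of Chen and Tan [7] on flow sparsifiers. They showed that for six terminals, shrinking to a bounded number of vertices cannot always preserve multicommodity flows within a factor below $1+10^{-18}$. The idea that three-dimensional $\ell_\infty$ geometry obstructs shrinking, while two-dimensional geometry does not, is theirs. We obtain this geometry from the three ways of pairing four terminals.

- In Section 4, we show that a map with few values satisfies, on average, the concave inequalities that hold for singular linear maps. This is what allows us to reach every sublinear order with no loss in the constant.

  One step of the proof says that concentrated gradients behave like matrices of rank one. This phenomenon is known from Alberti's theorem [1] and from Gennaioli and Rindler's proof of Bouchitté's vanishing mass conjecture [10]. Heat flow, entropy, and martingales have been used in this context [4, 9, 10], and we claim no novelty for that step. The other step uses a square-function estimate in the spirit of Jones [11].

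- In Section 5, we apply this to local cuts. As a by-product, we improve the six-terminal bound of [7] from $1+10^{-18}$ to $6/5-o(1)$, for all sparsifiers of size $o(n)$ obtained by shrinking.

## 2 Definitions

An instance consists of a connected undirected network $G=(V,E,c)$ with positive edge weights and a set $R\subseteq V$ of terminals. We write $n=|V|$. A *Steiner tree* is a tree in $G$ containing $R$. We fix a root $z_0\in R$ and replace each edge by two opposite arcs $[u,v]$, $[v,u]$ of the same cost. A *Steiner arborescence* is a Steiner tree directed away from $z_0$. The arcs entering and leaving a set $U$ are denoted by $\delta^-(U)$ and $\delta^+(U)$, and the optimal value of a linear program by $v(\cdot)$.

For vectors and matrices, $|\cdot|$ is the Euclidean norm of the entries. The singular values of a $3\times3$ matrix $M$ are $s_1(M)\ge s_2(M)\ge s_3(M)$.

### 2.1 The Directed Cut Relaxation

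The program $LP_C$ of Wong [16] minimizes $c\cdot x$ over all $x\geq0$ with
$$x(\delta^-(U))\ge1\qquad(z_0\notin U,\ U\cap R\neq\emptyset).$$
Equivalently, the capacities $x$ admit a unit flow from $z_0$ to each single terminal. The program $LP_{C+FB}$ also contains the flow-balance constraints $x(\delta^-(v))\le x(\delta^+(v))$ for $v\notin R$; see [13].

### 2.2 Local Cuts

Let $\mathcal P$ be a partition of $V$ into at most $k$ classes, which need not be connected. The shrunken network $G/\mathcal P$ has the classes as vertices, and two classes are adjacent if an edge of $G$ joins them. Its terminals are the classes meeting $R$, and its root is the class of $z_0$.

Let $\alpha\ge0$ be arc weights on $G/\mathcal P$ under which every Steiner arborescence of $G/\mathcal P$ has weight at least 1. Give each arc of $G$ the weight of its image, and weight 0 if it lies inside a class. The resulting inequality $\alpha\cdot x\geq 1$ is a *directed local cut of order $k$*. It is an *undirected local cut* if opposite arcs of $G/\mathcal P$ have equal weights. These include all nontrivial facets of the undirected shrunken instances [2, Lemma 7], which are the inequalities computed by the procedure FIND-FACET of [2].

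We denote by $LP_{k,k'}$ the program $LP_{C+FB}$ together with all undirected local cuts of order $k$ and all directed local cuts of order $k'$, for all partitions.

## 3 The Instances: A Cube with Four Terminals

Let $a\ge2$, let $N$ be a positive integer, and put $h=1/N$. The cube $[0,1]^3$ has the faces $H_i^b=\{y: y_i=b\}$ for $i=1,2,3$ and $b=0,1$. Each face contains exactly two of the corners
$$q_0=(0,0,0),\quad q_1=(0,1,1),\quad q_2=(1,0,1),\quad q_3=(1,1,0).$$
The face $H_i^0$ contains $q_0$ and $q_i$. The network $G(N,a)$ has terminals $z_0,\dots,z_3$ and the following non-terminals.

- Divide the cube into $N^3$ *cells* of side $h$. The *cube vertices* are the corners of the cells, called *grid points*, and the centers $v_C$ of the cells $C$. Each center is joined to the eight corners of its cell by *cube edges* of cost $3h/2$.
- For each face $H$ and each grid point $y\in H$ there is a *port*. It is joined to $y$ at cost 1. For each of the two corners $q_j\in H$, it is joined to $z_j$ at cost $a+\|y-q_j\|_1$.

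Thus $n=2N^3+O(N^2)$.

**Theorem 1** *Fix $a\geq2$ and let $N\to\infty$. A Steiner minimal tree of $G(N,a)$ has cost $4a+9$. If $k=o(n)$ and $k'=o(n^{1/3})$, then*
$$v(LP_{k,k'})\le 4a+8+o(1).$$
*If $a\ge4$, then already $v(LP_C)\ge 4a+8$.*

For $a=2$ the gap is at least $17/16-o(1)$. For $a=4$ the local cuts close only a vanishing fraction of the gap of $LP_C$.

### 3.1 The Integer Optimum

For $y\in[0,1]^3$ and $\{i,j,l\}=\{1,2,3\}$ we have
$$\|y-q_0\|_1+\|y-q_i\|_1=2+2y_i,\qquad \|y-q_j\|_1+\|y-q_l\|_1=4-2y_i.\tag{1}$$
So the four distances sum to 6, any three sum to at least 3, and the three edges at a port cost $2a+3$ together.

**Lemma 1** *A Steiner minimal tree has cost $4a+9$.*

**Proof** The main diagonal of the cube costs 3. Together with the edges at two ports on opposite faces, it gives a tree of cost $4a+9$.

For the lower bound, cut a minimal tree at its terminals. The pieces, called full components, are trees whose leaves are exactly their terminals. The cost of a cube edge equals its $\ell_1$-length, and also three times the change of any one coordinate. Hence a path from $z_j$ to a cube vertex $y$ without inner terminals costs at least $a+1+\|y-q_j\|_1$.

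By (1), a component with two terminals costs at least $2a+2$. A component with three terminals costs at least $3a+6$ if it branches at a cube vertex. If it branches at a port, the corner of the third terminal lies on the opposite face, and the cost is at least $(2a+3)+(a+2)=3a+5$. A tree with several components therefore costs at least $\min\{6a+6,\,5a+7\}\ge4a+9$.

Now consider a component with four terminals. Ports have degree 3 and are not adjacent to each other. So some cube vertex $y$ divides the component into two edge-disjoint subtrees, one joining $y$ to $z_0$ and some $z_i$, and one joining $y$ to the other two terminals. If the first subtree branches at a port, this port belongs to $H_i^0$, and the subtree costs at least $2a+3+3y_i$. If it branches at a cube vertex $y'$, possibly $y'=y$, it costs at least
$$2a+4+2y_i'+3|y_i-y_i'|\ \ge\ 2a+3+3y_i.$$
In the same way, the second subtree costs at least $2a+3+3(1-y_i)$. The sum is $4a+9$. ∎

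### 3.2 A Fractional Solution

Let $\Gamma=\{(1,1,1),(-1,1,1),(1,-1,1),(1,1,-1)\}$. For a grid point $y$, let $w(y)$ be $h^2/12$ times the number of cells containing $y$. On each face these weights sum to $1/3$. We define $x^*$ as follows, with value 0 on all other arcs.

- For each cell $C$ and each $\sigma\in\Gamma$, the arcs $[v_C-h\sigma/2,\,v_C]$ and $[v_C,\,v_C+h\sigma/2]$ have value $h^2/6$. We call them *forward arcs*. Each cube edge carries one forward arc.
- For the port $p$ of $y\in H_i^0$, the arcs $[z_0,p]$, $[p,z_i]$, and $[p,y]$ have value $w(y)$.
- For the port $p$ of $y\in H_i^1$, the arc $[y,p]$ and the two arcs from $p$ to terminals have value $w(y)$.

The cube contributes $8N^3\cdot(h^2/6)\cdot(3h/2)=2$ to the cost, and the ports contribute $2(2a+3)$. Hence $c\cdot x^*=4a+8$.

**Lemma 2** *There is a feasible solution $x\ge x^*$ of $LP_{C+FB}$ of cost $4a+8+O(h^2)$.*

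**Proof** For a grid point $y$ and a cell $C\ni y$, write $y=v_C+h\sigma/2$ with $\sigma=\sigma(C)\in\{\pm1\}^3$. Then
$$-\frac{h^2}{12}\sum_{C\ni y}\sigma_i(C)=\begin{cases}w(y)&y\in H_i^0,\\-w(y)&y\in H_i^1,\\0&\text{otherwise.}\end{cases}\tag{2}$$

We give a unit flow to $z_3$; the other terminals are symmetric. Saturate the forward arcs with directions $(1,1,1)$ and $(1,1,-1)$. The net flow from $y$ into $C$ is $-h^2(\sigma_1+\sigma_2)/12$. By (2), this extends to a flow of value $2/3$ that enters the cube through the ports of $H_1^0,H_2^0$ and reaches $z_3$ through the ports of $H_1^1,H_2^1$. The remaining $1/3$ goes from $z_0$ to $z_3$ through the ports of $H_3^0$.

Flow balance holds at centers and ports. The net $x^*$-value from a grid point $y$ into $C$ is
$$-\frac{h^2}{6}\operatorname{sign}(\sigma_1+\sigma_2+\sigma_3)=\frac{h^2}{12}(\sigma_1\sigma_2\sigma_3-\sigma_1-\sigma_2-\sigma_3).$$
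When we sum over $C\ni y$, the linear terms cancel against the port arcs by (2). The products cancel among themselves unless $y$ is a corner of $[0,1]^3$. For each of these eight corners, add $h^2/12$ along a path through one port to a non-root terminal. ∎

**Lemma 3** *If $a\ge4$, then $v(LP_C)\ge4a+8$.*

**Proof** We assign to each vertex four numbers $\pi_0,\dots,\pi_3$ with sum $4a+8$. At a cube vertex $y$, let $\pi_j=a+\frac12+\|y-q_j\|_1$. At a port, take the numbers of its grid point, lower those of the two adjacent terminals by $\frac12$, and raise the other two by $\frac12$. At $z_j$, let $\pi_j=0$ and let the other numbers be $(4a+8)/3$.

Along each arc, the decreases of these numbers add up to the cost of the arc. On a cube edge, the changes are a permutation of $\pm(3,-1,-1,-1)h/2$. Between a port and its grid point the claim is clear. From a port to $z_j$, the number $\pi_j$ drops by the cost of the edge, and no other number drops, since $a+4\le(4a+8)/3$. The reverse arcs follow because the sum is constant.

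Let $x$ be feasible, and let $x^j\le x$ be a unit flow from $z_0$ to $z_j$. Then
$$c\cdot x\ge\sum_{j=1}^3\sum_{[u,v]}x^j_{[u,v]}\bigl(\pi_j(u)-\pi_j(v)\bigr)=\sum_{j=1}^3\pi_j(z_0)=4a+8.\qquad∎$$

## 4 The Effect of Shrinking: Maps with Few Values

In Section 5, a local cut of order $k$ will give a map $F$ from the cube vertices to $[0,1]^3$ with at most $k$ values. Its coordinates are shortest path distances, one for each pairing of the terminals. We distinguish two cases:

- *undirected case:* $k=o(N^3)$, $\ \nu(y)=\|y\|_\infty$, and $d=3$;
- *directed case:* $k=o(N)$, $\ \nu(y)=\max\{0,y_1,y_2,y_3\}$, and $d=2$.

With sums over faces running over their grid points, put
$$\operatorname{gain}(F)=\sum_{i=1}^3\Bigl(\sum_{y\in H_i^1}w(y)F_i(y)-\sum_{y\in H_i^0}w(y)F_i(y)\Bigr),$$
$$\operatorname{cost}(F)=\frac{h^2}{6}\sum_{[u,v]\text{ forward}}\nu\bigl(F(v)-F(u)\bigr).$$
The identity map has gain 1 and cost $2/3$. We will show that for maps with at most $k$ values, the gain exceeds the cost by at most $o(1)$. We treat linear maps first, then smooth maps, and finally maps on the network.

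### 4.1 Linear Maps

For a $3\times3$ matrix $M$, let
$$\Phi(M)=\operatorname{tr}M-\frac12\sum_{\sigma\in\Gamma}\nu(M\sigma).$$
This function is concave and Lipschitz, and $\Phi(0)=0$. The next lemma rests on Hlawka's inequality, which holds in two-dimensional normed spaces [12].

**Lemma 4** *If $\operatorname{rank}M<d$, then $\Phi(M)\le0$. Consequently, there is a constant $c_0$ with $\Phi(M)\le c_0s_d(M)$ for all $M$.*

**Proof** Let $y^1,y^2,y^3$ be the images of $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$ under $M$. Their sum is the image of $(1,1,1)$, and their pairwise sums are the vectors $2Me_i$. Since $M_{ii}\le\nu(Me_i)$, it suffices to show
$$\nu(y^1+y^2)+\nu(y^1+y^3)+\nu(y^2+y^3)\le\nu(y^1)+\nu(y^2)+\nu(y^3)+\nu(y^1+y^2+y^3).$$
This holds with equality if $\nu$ is replaced by a linear function. It also holds for the absolute value of a linear function, by a case distinction on signs.

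On a subspace of dimension at most two, $\|\cdot\|_\infty$ is a sum of such absolute values, because a centrally symmetric polygon is a Minkowski sum of segments. On a line, $\max\{0,y_1,y_2,y_3\}$ is such an absolute value plus a linear function. This proves the first claim. The second follows because $M$ is within distance $\sqrt2\,s_d(M)$ of a matrix of rank less than $d$. ∎

### 4.2 Smooth Maps

**Lemma 5** *Let $\theta\ge0$ be a Lipschitz function on $\mathbb R^3$ with compact support. Let $f=f_N:\mathbb R^3\to\mathbb R^3$ be smooth maps with compact support and $\int|\nabla f|\le B$, where $B$ is independent of $N$. Assume the following as $N\to\infty$.*

- *If $d=2$: the volume of $\{y:\nabla f(y)\ne0\}$ tends to 0.*
- *If $d=3$: there are nonempty finite sets $Z=Z_N\subset\mathbb R^3$ and radii $r=r_N>0$ such that $|Z|r^3\to0$ and the volume of $\{y:\operatorname{dist}(f(y),Z)>r\}$ tends to 0.*

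*Then $\limsup_N\int\theta\,\Phi(\nabla f)\le0$.*

The idea is to average $\nabla f$ over smaller and smaller random neighborhoods, and to stop when the average is close to a matrix of rank less than $d$. By concavity, this can only increase the mean of $\Phi$. We have to show that the average rarely becomes very large first, and that we rarely fail to stop.

**Proof** We may assume $\int\theta=1$. Fix $T,\eta\in(0,1)$, put $m^*=1+BT^{-3/2}$, and fix $L>m^*$. Let $(X_t)_{0\le t\le T}$ be a Brownian motion in $\mathbb R^3$ whose starting point has density $\theta$, and let $\gamma_t$ be the centered Gaussian density with covariance $tI$. The density $\theta*\gamma_T$ of $X_T$ is at most $\max\theta$, and it differs from $\theta$ by $O(\sqrt T)$ everywhere. Hence
$$\int\theta\,\Phi(\nabla f)\le\mathbb E\,\Phi(\nabla f(X_T))+O(\sqrt T),\tag{3}$$
with a constant depending only on $\theta$ and $B$.

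Let $Y(t,\cdot)$, $M(t,\cdot)$, and $m(t,\cdot)$ be the convolutions of $f$, $\nabla f$, and $\sqrt{1+|\nabla f|^2}$ with $\gamma_{T-t}$. Their values $Y_t,M_t,m_t$ at $(t,X_t)$ are bounded continuous martingales. We have
$$M=\nabla Y,\qquad dY_t=M_t\,dX_t,\qquad \max\{1,|M|\}\le m,\qquad m_0\le m^*.$$
Let $\tau$ be the first time in $[0,T]$ at which $s_d(M_t)\le\eta m_t$ or $m_t=L$. Let $S$ be the event that there is no such time, and put $\tau=T$ on $S$. Jensen's inequality, Lemma 4, and $\mathbb E\,m_\tau\le m^*$ give
$$\mathbb E\,\Phi(\nabla f(X_T))\le\mathbb E\,\Phi(M_\tau)\le c_0\bigl(\eta m^*+L\,\mathbb P(m_\tau=L)+L\,\mathbb P(S)\bigr).\tag{4}$$

*Step 1: large averages.* Put $Q=M/m$ and $g=\nabla m/m$. Since $M$ is a gradient, $\partial_lM_{ij}=\partial_jM_{il}$, which means
$$Q_{ij}g_l-Q_{il}g_j=\partial_jQ_{il}-\partial_lQ_{ij}.$$
Square and sum over $i,j,l$. The left side gives $2|Q|^2|g|^2-2|Qg|^2\ge2s_2(Q)^2|g|^2$, and the right side gives at most $4|\nabla Q|^2$. Before time $\tau$ we have $s_2(Q)\ge s_d(Q)>\eta$ at $(t,X_t)$, and therefore $\eta^2|g|^2\le2|\nabla Q|^2$.

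Itô's formula for $|M_t|^2/m_t$ and for $m_t\log m_t$ now yields
$$\mathbb E\int_0^\tau m|\nabla Q|^2dt=\mathbb E\frac{|M_\tau|^2}{m_\tau}-\mathbb E\frac{|M_0|^2}{m_0}\le m^*,$$
$$\mathbb E[m_\tau\log m_\tau]=\mathbb E[m_0\log m_0]+\frac12\,\mathbb E\int_0^\tau m|g|^2dt\le m^*(\log m^*+\eta^{-2}).$$
As $m_\tau\geq1$, it follows that
$$L\,\mathbb P(m_\tau=L)\le\frac{m^*(\log m^*+\eta^{-2})}{\log L}.\tag{5}$$

*Step 2: $\mathbb P(S)\to0$ as $N\to\infty$.* On $S$ we have $\nabla f(X_T)\ne0$. Since $X_T$ has bounded density, this settles the case $d=2$.

Let $d=3$. We show that on $S$, the point of $Z$ nearest to $f(X_T)$ predicts the motion too well for a set as small as $Z$. Define
$$J_t=\int_t^T(M_{s\wedge\tau}-M_{t\wedge\tau})\,dX_s.$$
On $S$ this is the error of an affine approximation: $J_t=f(X_T)-Y_t-M_t(X_T-X_t)$. The function $\mu(s)=\mathbb E|M_{s\wedge\tau}|^2$ is nondecreasing and at most $L^2$. By Itô's isometry,
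$$\mathbb E|J_t|^2=\int_t^T(\mu(s)-\mu(t))\,ds=\int_t^T(T-s)\,d\mu(s).$$
Consequently,
$$\mathbb E\int_0^T\frac{|J_t|^2}{(T-t)^2}\,dt=\int_0^T(T-s)\int_0^s\frac{dt}{(T-t)^2}\,d\mu(s)\le L^2.\tag{6}$$

Let $T'=T-r^2$, which is positive for large $N$. For $\zeta\in Z$, put $b^\zeta_t=M_t^{-1}(\zeta-Y_t)/(T-t)$ if $t<\tau$, and $b_t^\zeta=0$ otherwise. This process is adapted and bounded on $[0,T']$, so
$$\Lambda_\zeta=\exp\Bigl(\int_0^{T'}b_t^\zeta\cdot dX_t-\frac12\int_0^{T'}|b_t^\zeta|^2dt\Bigr)$$
has expectation 1.

Now condition on $X_T=y$, and let $\zeta$ be the point of $Z$ nearest to $f(y)$, with ties broken in a fixed order. On $[0,T']$, the conditional law of $X$ is absolutely continuous with respect to the original law, so the stochastic integrals are unchanged. Under the conditional law, $X$ is a Brownian bridge: $dX_t=b^*_t\,dt+dW_t$, where $b^*_t=(y-X_t)/(T-t)$ and $W$ is a Brownian motion.

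By Itô's formula, the exponential formed with $b^*$ in place of $b^\zeta$ equals $\gamma_{r^2}(y-X_{T'})/\gamma_T(y-X_0)$. With $\beta=b^\zeta-b^*$ we therefore have
$$\log\Lambda_\zeta=\log\frac{\gamma_{r^2}(y-X_{T'})}{\gamma_T(y-X_0)}+\int_0^{T'}\beta_t\cdot dW_t-\frac12\int_0^{T'}|\beta_t|^2dt.\tag{7}$$

Fix $K\ge1$ and put $K'=2(K+1)/\eta^2$. We exclude four events, whose probabilities we state after averaging over $y$.

1. $|\zeta-f(X_T)|>r$. This has probability $o(1)$ by assumption.
2. $\int_0^T|J_t|^2(T-t)^{-2}dt>K$. By (6), this has probability at most $L^2/K$.
3. $|X_T-X_{T'}|^2>Kr^2$. This has probability at most $3/K$.
4. $\int_0^{T'}|\beta_t|^2dt\le K'$ and $\int_0^{T'}\beta_t\cdot dW_t<-K'$. Stop the stochastic integral when its quadratic variation reaches $K'$. Chebyshev's inequality then bounds the probability by $1/K'\le1/K$.

Suppose that $S$ occurs and none of these events does. Then
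$$\beta_t=\frac{M_t^{-1}\bigl(\zeta-f(X_T)+J_t\bigr)}{T-t}.$$
Since $s_3(M_t)>\eta$ and $\int_0^{T'}r^2(T-t)^{-2}dt\le1$, we get $\int_0^{T'}|\beta_t|^2dt\le K'$. By (7),
$$\Lambda_\zeta\ge T^{3/2}r^{-3}e^{-K/2-3K'/2}\ge T^{3/2}r^{-3}e^{-2K'}.$$
Markov's inequality for $\sum_{\zeta\in Z}\Lambda_\zeta$ gives
$$\mathbb P(S)\le o(1)+\frac{L^2+4}{K}+|Z|r^3\,T^{-3/2}e^{2K'}.$$
Letting $N\to\infty$ and then $K\to\infty$ completes Step 2.

Finally, combine (3), (4), and (5), and take the limits $N\to\infty$, $L\to\infty$, $\eta\to0$, $T\to0$ in this order. ∎

### 4.3 Maps on the Network

**Lemma 6** *In both cases, $\operatorname{gain}(F)\le\operatorname{cost}(F)+o(1)$, uniformly over all maps $F$ from the cube vertices to $[0,1]^3$ with at most $k$ values.*

**Proof** It suffices to consider an arbitrary sequence of such maps, one for each $N$.

*Preparation.* In the directed case, let $\xi=\sqrt{k/N}$. For each coordinate of $F$, sort its values and close every gap shorter than $\xi/k$ by shifting all larger values down. This changes the gain by $O(\xi)=o(1)$ and does not increase the cost. So in this case we may assume that different values of $F$ have distance at least $\xi/k$.

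The gain is at most 1, so we may also assume $\operatorname{cost}(F)\le1$. Then the increases of each $F_i$ along forward arcs sum to at most $6N^2$. The forward arcs form $O(N^2)$ straight paths, and on each path the decreases exceed the increases by at most 1. Hence
$$\sum_{[u,v]\text{ forward}}|F(v)-F(u)|=O(N^2).\tag{8}$$

Let $\Gamma_i$ consist of the two vectors in $\Gamma$ whose sum is $2e_i$. For a cell $C$, define
$$\Delta_\sigma(C)=F(v_C+h\sigma/2)-F(v_C-h\sigma/2),\qquad D_i(C)=\frac12\sum_{\sigma\in\Gamma_i}\Delta_\sigma(C)_i.$$
Let $\ell(C)$ be half the sum of $\nu(F(v)-F(u))$ over the eight forward arcs $[u,v]$ of $C$. Then $D_i(C)\le\ell(C)$ for each $i$.

Along a row of cells in direction $i$, the sum of the $D_i(C)$ telescopes. It equals the mean of $F_i$ at two diagonally opposite corners of the last square, minus the corresponding mean on the first square. In particular, it is at most 1. Summing over all rows gives each inner grid point of the two faces coefficient $\pm1$. With $U(C)=\sum_iD_i(C)-\ell(C)$ we obtain
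$$3\bigl(\operatorname{gain}(F)-\operatorname{cost}(F)\bigr)=h^2\sum_CU(C)+O(h).\tag{9}$$

*Removing the boundary.* Consider the shell formed by the outer $s$ layers of cells. For each $i$, at most $4sN$ rows in direction $i$ lie entirely in the shell, and $D_i$ sums to at most 1 on each of them. A shell cell outside these rows is near the boundary in coordinate $i$ only. This happens for at most one $i$, and for this $i$ we use $D_i(C)\le\ell(C)$. Thus $U$ sums to at most $12sN$ over the shell.

Fix $\rho\in(0,1/8)$ and average over the integers $s\in(\rho N,2\rho N]$. This gives
$$h^2\sum_CU(C)\le h^2\sum_C\theta_C\,U(C)+24\rho,\tag{10}$$
where $\theta_C$ is the fraction of these shells that do not contain $C$. For $y\in C$ we have $\theta_C=\theta(y)+O(h/\rho)$, where
$$\theta(y)=\min\bigl\{1,\max\{0,\ \rho^{-1}\operatorname{dist}(y,\mathbb R^3\setminus[0,1]^3)-1\}\bigr\}.$$

*Smoothing.* Let $\bar F(y)=F(h\lfloor y/h\rfloor)$ on $[0,1)^3$, and $\bar F=0$ elsewhere. Neighboring grid points are adjacent to a common center, so $\bar F$ has total variation $O(1)$ by (8). With $\mathbf 1=(1,1,1)$, put
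$$g_\sigma(y)=h^{-1}\bigl(\bar F(y+h(\mathbf 1+\sigma)/2)-\bar F(y+h(\mathbf 1-\sigma)/2)\bigr),$$
$$\Psi(g)=\frac12\sum_{i}\sum_{\sigma\in\Gamma_i}(g_\sigma)_i-\frac12\sum_{\sigma\in\Gamma}\nu(g_\sigma).$$
The function $\Psi$ is concave, Lipschitz, and positively homogeneous, and $\Psi((M\sigma)_{\sigma\in\Gamma})=\Phi(M)$. We have $\int|g_\sigma|=O(1)$. On a cell $C$ that does not touch the boundary, $g_\sigma=\Delta_\sigma(C)/h$, so the subadditivity of $\nu$ gives $h^2U(C)\le\int_C\Psi(g)$. Hence
$$h^2\sum_C\theta_C\,U(C)\le\int\theta\,\Psi(g)+o(1).\tag{11}$$

Let $\kappa$ be a standard nonnegative mollifier of radius $\lambda$, where $\lambda\to0$ and $h/\lambda\to0$, and let $f=\bar F*\kappa$. The bound on the total variation gives
$$\int|\nabla f|=O(1),\qquad\int|\nabla^2f|=O(1/\lambda),\qquad\int|f-\bar F|=O(\lambda).$$
Since $g_\sigma*\kappa$ is a difference quotient of $f$, we have $\int|g_\sigma*\kappa-(\nabla f)\sigma|=O(h/\lambda)$. Using the Lipschitz continuity of $\theta$ and then Jensen's inequality, we get
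$$\int\theta\,\Psi(g)=\int\theta\,(\Psi(g)*\kappa)+o(1)\le\int\theta\,\Psi(g*\kappa)+o(1)=\int\theta\,\Phi(\nabla f)+o(1).\tag{12}$$

*Choosing the radius.* In the undirected case, let $Z$ be the set of values of $\bar F$, so $|Z|\le k+1$. Put $\omega=N(k+1)^{-1/3}$, which tends to infinity, and choose $\lambda=h\omega^{1/3}$ and $r=h\omega^{2/3}$. Then $|Z|r^3\le1/\omega\to0$. The set where $|f-\bar F|>r$ has volume $O(\lambda/r)=o(1)$.

In the directed case, choose $\lambda=h\xi^{-1/4}$. By (8) and the preparation, $\bar F$ jumps across only $O(N^2k/\xi)$ faces of cells. Since $\nabla f$ vanishes at distance more than $\lambda$ from these faces, its support has volume $O(N^2k\lambda^3/\xi)=O(\xi^{1/4})=o(1)$.

In both cases Lemma 5 applies. By (9)–(12), the upper limit of $\operatorname{gain}(F)-\operatorname{cost}(F)$ is at most $8\rho$, and $\rho$ was arbitrary. ∎

## 5 The Bound for Local Cuts

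In this section, we show that $x^*$ nearly satisfies all local cuts under consideration.

**Lemma 7** *Let $k=o(n)$ and $k'=o(n^{1/3})$. There are numbers $\varepsilon_N\geq 0$ tending to 0 such that $\alpha\cdot x^*\ge1-\varepsilon_N$ for every undirected local cut $\alpha\cdot x\ge1$ of order $k$ and every directed local cut of order $k'$.*

**Proof** Let $\mathcal P$ be the partition of the cut. Let $\operatorname{dist}_\alpha(u,v)$ be the $\alpha$-length of a shortest directed path in $G/\mathcal P$ from the class of $u$ to the class of $v$. For a grid point $y\in H_i^b$, let $\alpha_i^b(y)$ be the total $\alpha$-weight of the three arcs with positive $x^*$-value at its port on this face.

Let $y\in H_i^0$ and $y'\in H_i^1$. In $G/\mathcal P$, the images of these six arcs and any path from the class of $y$ to the class of $y'$ together contain a Steiner arborescence. Therefore
$$\alpha_i^0(y)+\operatorname{dist}_\alpha(y,y')+\alpha_i^1(y')\ge1.$$
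For each cube vertex $v$, define
$$F_i(v)=\min\Bigl\{1,\ \min_{y\in H_i^0}\bigl(\alpha_i^0(y)+\operatorname{dist}_\alpha(y,v)\bigr)\Bigr\}.$$
The map $F$ is constant on each class, so its number of values is at most the order of the cut. We have $\alpha_i^0\ge F_i$ on $H_i^0$ and $\alpha_i^1\ge1-F_i$ on $H_i^1$.

For each arc $[u,v]$ in the cube, $\alpha_{[u,v]}\ge F_i(v)-F_i(u)$ for all $i$. If the cut is undirected, then $\alpha_{[u,v]}\ge|F_i(v)-F_i(u)|$. In both cases $\alpha_{[u,v]}\ge\nu(F(v)-F(u))$. Multiplying by the values of $x^*$ and summing, we obtain
$$\alpha\cdot x^*\ge1-\operatorname{gain}(F)+\operatorname{cost}(F).\tag{13}$$
The claim follows from Lemma 6. ∎

**Proof of Theorem 1** Take $x$ from Lemma 2. For large $N$, the vector $x/(1-\varepsilon_N)$ still satisfies the cut and flow-balance constraints. By Lemma 7, it also satisfies all local cuts of $LP_{k,k'}$. Its cost is $4a+8+o(1)$. The other claims are Lemmas 1 and 3. ∎

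The same argument applies to flows. Following [7], a *contraction-based flow sparsifier* of a capacitated network is a shrunken network in which the terminals lie in different classes and parallel capacities are added. It has *quality* $q$ if every demand between terminals that can be routed in it can also be routed in the original network with capacities multiplied by $q$.

**Corollary 1** *There is a family of networks with six terminals and $n\to\infty$ vertices for which every contraction-based flow sparsifier with $o(n)$ vertices has quality at least $6/5-o(1)$.*

**Proof** Take the cube vertices and give each cube edge capacity $h^2/6$. For each face, add a terminal joined to each grid point $y$ of the face with capacity $w(y)$. Consider the largest total flow between the three pairs of opposite terminals. By duality, it is the minimum of $\sum_e\text{capacity}(e)\cdot\text{length}(e)$ over nonnegative edge lengths that put each pair at distance at least 1.

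In the original network, give length $h/4$ to cube edges and $1/4$ to all others. A path between opposite terminals either crosses the cube or visits a third terminal, so it has length at least 1. The total flow is therefore at most $\frac13+\frac12=\frac56$.

In the sparsifier, take any feasible lengths, and let $F_i$ be the distance from the terminal of $H_i^0$, truncated at 1. As in (13), the dual value is at least $1-\operatorname{gain}(F)+\operatorname{cost}(F)$. By the undirected case of Lemma 6, the total flow is at least $1-o(1)$. ∎

## 6 Concluding Remarks

Theorem 1 limits what better heuristic shrinks can achieve in the worst case. On $G(N,2)$, undirected local cuts need order $\Omega(n)$ to reach any fixed gap below $17/16$. This is best possible up to the constant factor, since cuts of order $n$ give the integer optimum. The number of terminals is also best possible, since $LP_{C+FB}$ is exact for three terminals [15]. We do not know the largest gap that can replace $17/16$.

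Our results concern local cuts in the given network. They do not cover cuts computed after vertex splitting or after reduction tests.

For directed local cuts, we reach only order $o(n^{1/3})$. The proof for order $o(n)$ does not carry over, because the directed version of Lemma 4 fails in rank two: the orthogonal projection $M$ onto the plane $y_1+y_2+y_3=0$ has $\Phi(M)=1$. It remains open whether directed local cuts of sublinear order, together with the flow-balance constraints, approach the optimum for every fixed number of terminals.
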